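\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lmax}{\lambda_{\max}}
\allowdisplaybreaks

\title{A Short Convergence Proof for Matrix Stochastic Mirror Descent on
Monotone Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit monotone stochastic variational inequalities over positive
semidefinite $n\times n$ matrices of unit trace. For this class,
Majlesinasab, Yousefian and Feizollahi stated that $T$ steps of averaging
matrix stochastic mirror descent bring the expected gap down to
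$3C\sqrt{\log(n)/T}$, where $C^2$ bounds the second moment of the oracle.
The usual analysis passes through strong convexity of the quantum entropy,
conjugate duality, and a variance bound for the noise. We give a
self-contained proof that needs none of these. Our contribution has two
parts: (i) we obtain the rate by summing the two halves of a single Taylor
inequality for $\log\tr\exp$, which controls the noise without estimating
its norm; (ii) we establish the stated constant $3$, which the original
argument does not reach. The original proof starts from the normalized
identity. An appendix shows that the constant also holds for every other
starting point.
\end{abstract}

\section{Introduction}\label{sec:int}
Variational inequalities (VIs) give a common language to convex
optimization, saddle-point problems and Nash games \cite{FP}. Here the
unknown is a matrix. Let $n\ge2$ and
$\mathcal X=\{X\in\mathbb S_n: X\succeq0,\ \tr X=1\}$, and let
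$F(X)=\EX[\Phi(X,\xi)]$ be the mean of a random mapping with values in the
symmetric matrices $\mathbb S_n$. Using only samples of $\Phi$, one wants
$X^*\in\mathcal X$ with
\begin{equation}\label{eq:VI}
\tr\big(F(X^*)(X-X^*)\big)\ge0\quad\text{for all }X\in\mathcal X.
\end{equation}
Majlesinasab, Yousefian and Feizollahi \cite{MYF} (see also \cite{MYF2})
came to this problem from throughput games in wireless networks and proposed
the averaging matrix stochastic mirror descent (AM-SMD) method for it. We
give a simpler proof of their main theorem, restated as
Theorem~\ref{thm:rate} below.

\subsection{Motivating Example}\label{sec:motiv}
The oracle is assumed to satisfy $\EX\|\Phi\|^2\le C^2$ in the spectral
norm. In a Euclidean norm the noise $Z=\Phi-F$ would obey the same bound,
but here it need not. Let $\Phi=I_n-2e_ie_i^T$, where $e_i$ is a uniformly
random coordinate vector. Then
\[
\|\Phi\|=1,\qquad F=(1-2/n)I_n,\qquad \|Z\|=2-2/n.
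\]
Thus the best dimension-free estimate is $\EX\|Z\|^2\le4C^2$, and a proof
that goes through it loses in the constant. This suggests expanding the
potential in the sample $\Phi$ rather than in the noise $Z$. Doing so also
lets one inequality serve for the whole analysis.

\subsection{Existing methods}
Accuracy for \eqref{eq:VI} is measured by a supremum over test points. The
maximizer depends on the samples, so the noise does not disappear when
expectations are taken. Table~\ref{tbl:comp} lists the ways in which this is
handled.

\begin{table*}[t]
\caption{Comparison of Analyses}\label{tbl:comp}
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Reference & Geometric input & Treatment of the noise & Moment used for the noise\\
\hline
Nemirovski et al.\ \cite{NJLS}, Juditsky et al.\ \cite{JNT}
 & strong convexity, prox inequalities & auxiliary iterates & $\EX\|Z\|^2$\\
\hline
Majlesinasab et al.\ \cite{MYF}
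 & strong convexity, Fenchel coupling & auxiliary iterates & $\EX\|Z\|^2$\\
\hline
Bach and Levy \cite{BL}
 & strong convexity, regret bound & separate martingale inequality & $\EX\|Z\|^2$\\
\hline
\textbf{This paper}
 & a second derivative, computed here & same inequality as for the iterates & $\EX\|\Phi\|^2$\\
\hline
\end{tabular}
\end{table*}

\textbf{Auxiliary sequences:} Nemirovski et al.\ \cite{NJLS} split the gap
into a regret term and a martingale term. They bound the latter by a second
mirror descent sequence driven by the noise. The device was applied to VIs
in \cite{JNT} and remains in use \cite{XSX}. The proof in \cite{MYF} is of
this kind. It imports the strong convexity of the quantum entropy, the Gibbs
variational principle, and the duality between strong convexity and
smoothness. We keep the splitting of \cite{NJLS}, and our martingale $M_t$
is, up to a shift, the sequence $U_t$ of \cite{MYF}.

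\textbf{Potential functions:} Bounding regret by the growth of a smooth
potential is familiar from matrix exponentiated gradient \cite{TRW} and dual
averaging \cite{Nes09}. Following a smooth function along a martingale is
also classical \cite{JN}. Bach and Levy \cite{BL} analyze a mirror-prox
method for stochastic VIs by combining a regret bound with a separate
martingale inequality. These arguments are the closest to ours. The step we
have not found in them is the choice of base point in
\eqref{eq:noise-step}, which merges the two estimates and removes $\|Z\|$.

\textbf{Smoothing the largest eigenvalue:} The smoothness of $\log\tr\exp$
(Lemma~\ref{lm:smooth}) is due to Nesterov \cite{Nes07}. We include a proof
by the standard comparison of logarithmic and arithmetic means
(cf.\ \cite[App.~C]{PMT}). Samakhoana and Grimmer \cite{SG} showed that
log-sum-exp is not the best smoothing of the maximum. Our Appendix exploits
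the same phenomenon through a different construction.

This paper contributes the following.

\textit{(i) A proof from one inequality:} The first half of
\eqref{eq:key} controls the iterates, and its second half controls the
noise. No entropy, conjugate function, Bregman divergence or second run of
the method is involved.

\textit{(ii) The theorem as stated:} The proof in \cite{MYF} treats $C^2$ as
a bound on $\EX\|Z\|^2$, and its final substitution yields the constant $4$.
It also uses $X_0=I_n/n$, although the algorithm permits any
$X_0\in\mathcal X$. Our short argument gives the constant $3$ for
$X_0=I_n/n$, and the same bound plus $2C/(T+1)$ for any other $X_0$. The
sole purpose of the Appendix is to remove this additive term.

Section~\ref{sec:algorithm} recalls the method and computes the second
derivative that we need. Section~\ref{sec:convergence} proves the rate, and
Section~\ref{sec:conclusion} concludes.

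\textbf{Notation.} For $A,B\in\mathbb S_n$ we write $\ip AB=\tr(AB)$. The
spectral norm is $\|A\|$ and the largest eigenvalue is
$\lmax(A)=\max_{X\in\mathcal X}\ip AX$. Monotonicity of $F$ means
$\ip{F(X)-F(X')}{X-X'}\ge0$ on $\mathcal X$. The logarithmic mean of
$x,y>0$ is $\ell(x,y)=\int_0^1x^ry^{1-r}dr$. It equals
$(x-y)/(\log x-\log y)$ for $x\ne y$, and $\ell(x,x)=x$. Integrating
$x^ry^{1-r}\le rx+(1-r)y$ gives $\ell(x,y)\le(x+y)/2$.

\section{Algorithm outline}\label{sec:algorithm}
Algorithm~\ref{alg} is the method of \cite{MYF}, with deterministic
stepsizes $\eta_t>0$ and with the running average written in closed form.
In \cite{MYF}, $Y_0=I_n/n$ and the exponent is $Y_{t+1}+I_n$. Multiples of
$I_n$ cancel in the normalization, so we omit them.

\begin{algorithm}
\caption{AM-SMD \cite{MYF}}\label{alg}
\begin{algorithmic}
\STATE \textbf{initialization}: $Y_0=0$ and any $X_0\in\mathcal X$.
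\FOR{$t=0,1,\dots,T-1$}
\STATE Draw $\xi_t$, put $\Phi_t=\Phi(X_t,\xi_t)$, and set
\[
Y_{t+1}=Y_t-\eta_t\Phi_t,\qquad
X_{t+1}=\frac{e^{Y_{t+1}}}{\tr e^{Y_{t+1}}}.
\]
\ENDFOR
\STATE Return $\overline X_T=\Gamma_T^{-1}\sum_{t=0}^T\eta_tX_t$, where
$\Gamma_T=\sum_{t=0}^T\eta_t$.
\end{algorithmic}
\end{algorithm}

In the analysis the recursion is regarded as defined for all $t\ge0$. Put
$F_t=F(X_t)$, and let $\EX_t$ denote expectation conditional on
$\mathcal F_t=\sigma(X_0,\xi_0,\dots,\xi_{t-1})$. The hypotheses are those
of \cite{MYF}.

\begin{assumption}\label{ass}
There is a constant $C>0$ such that:
\begin{itemize}
\item[(a)] $F$ is monotone and continuous on $\mathcal X$;
\item[(b)] $\EX_t\|\Phi_t\|^2\le C^2$ for all $t\ge0$;
\item[(c)] $\EX_t\Phi_t=F_t$ for all $t\ge0$.
\end{itemize}
\end{assumption}

Our potential is $f(A)=\log\tr e^A$. Clearly $f\ge\lmax$ and $f(0)=\log n$.

\begin{lemma}\label{lm:smooth}
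We have $\nabla f(A)=e^A/\tr e^A$ and, for all $A,B\in\mathbb S_n$,
\begin{equation}\label{eq:smooth}
0\le f(A+B)-f(A)-\ip{\nabla f(A)}B\le\tfrac12\|B\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Work in an orthonormal basis in which $A=\mathrm{diag}(a_1,\dots,a_n)$, and
let $z(s)=\tr e^{A+sB}$. The power series gives $z'(s)=\tr(Be^{A+sB})$,
which identifies the gradient. The differentiation rule
$\frac{d}{ds}e^{A+sB}|_{s=0}=\int_0^1e^{rA}Be^{(1-r)A}dr$
\cite[Sec.~10.2]{Hig} then gives
\begin{equation}\label{eq:z2}
z''(0)=\sum\nolimits_{i,j}\ell(e^{a_i},e^{a_j})B_{ij}^2.
\end{equation}
With $p_i=e^{a_i}/z(0)$ and $m=\sum_ip_iB_{ii}$, it follows that
\[
(\log z)''(0)=Q(p,B):=\sum\nolimits_{i,j}\ell(p_i,p_j)B_{ij}^2-m^2.
\]
The terms with $i=j$ already sum to at least $m^2$, by Cauchy--Schwarz.
Together with $\ell(p_i,p_j)\le(p_i+p_j)/2$, this shows
\begin{equation}\label{eq:Q}
0\le Q(p,B)\le\sum\nolimits_{i,j}p_iB_{ij}^2-m^2.
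\end{equation}
The right side is at most $\|B\|^2$, since
$\sum_jB_{ij}^2=\|Be_i\|^2\le\|B\|^2$. As $A$ is arbitrary,
$0\le(\log z)''(s)\le\|B\|^2$ for every $s$, and Taylor's formula gives
\eqref{eq:smooth}.
\end{proof}

\section{Convergence analysis}\label{sec:convergence}
We first recall the measure of accuracy.

\begin{defn}[Gap function]
For $X\in\mathcal X$, let
\[
G(X)=\sup_{W\in\mathcal X}\ip{F(W)}{X-W}.
\]
\end{defn}
The choice $W=X$ shows that $G\ge0$. The zeros of $G$ are, by definition,
the weak solutions of \eqref{eq:VI}.

The next lemma contains all the probability used in the proof.

\begin{lemma}\label{lm:key}
Let $A$ and $B$ be square-integrable random symmetric matrices, with $A$
measurable with respect to $\mathcal F_t$. Then
\begin{equation}\label{eq:key}
\begin{split}
&\EX_tf(A+B)-\tfrac12\EX_t\|B\|^2\\
&\quad\le f(A)+\ip{\nabla f(A)}{\EX_tB}\le f(A+\EX_tB).
\end{split}
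\end{equation}
\end{lemma}
\begin{proof}
For the first inequality, apply $\EX_t$ to the upper bound in
\eqref{eq:smooth}. The second is the lower bound in \eqref{eq:smooth} with
$\EX_tB$ in place of $B$.
\end{proof}

We now bound the gap for arbitrary stepsizes.

\begin{lemma}\label{lm:bound}
Let Assumption~\ref{ass} hold, and put
$\delta=\eta_0\EX\ip{F_0}{X_0-I_n/n}$. Then, for every $T\ge0$,
\begin{equation}\label{eq:bound}
\EX[G(\overline X_T)]\le
\frac{2\log n+C^2\sum_{t=0}^T\eta_t^2+\delta}{\sum_{t=0}^T\eta_t}.
\end{equation}
\end{lemma}
\begin{proof}
Unmarked sums run over $0\le t\le T$. Let
$M_t=\sum_{k<t}\eta_k(\Phi_k-F_k)$, so that
$-\sum\eta_tF_t=Y_{T+1}+M_{T+1}$. For $W\in\mathcal X$, monotonicity gives
\begin{align*}
&\Gamma_T\ip{F(W)}{\overline X_T-W}\le\sum\eta_t\ip{F_t}{X_t-W}\\
&\qquad=\sum\eta_t\ip{F_t}{X_t}+\ip{Y_{T+1}+M_{T+1}}W.
\end{align*}
Hence, with $R=\sum\eta_t\ip{F_t}{X_t}+f(Y_{T+1})$,
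\begin{equation}\label{eq:split}
\Gamma_TG(\overline X_T)\le R+\lmax(M_{T+1}).
\end{equation}

Take $A=Y_t$ and $B=-\eta_t\Phi_t$ in the first inequality of
\eqref{eq:key}:
\[
\EX_tf(Y_{t+1})+\eta_t\ip{F_t}{\nabla f(Y_t)}
\le f(Y_t)+\tfrac12\eta_t^2C^2.
\]
Here $\nabla f(Y_t)=X_t$ for $t\ge1$ and $\nabla f(Y_0)=I_n/n$. Taking
expectations and summing yields
\begin{equation}\label{eq:regret}
\EX R\le\log n+\tfrac12C^2\sum\eta_t^2+\delta.
\end{equation}

Now take $A=M_t-\eta_tF_t$ and $B=\eta_t\Phi_t$. Then $A+B=M_{t+1}$ and
$A+\EX_tB=M_t$, so the two ends of \eqref{eq:key} give
\begin{equation}\label{eq:noise-step}
\EX_tf(M_{t+1})\le f(M_t)+\tfrac12\eta_t^2C^2.
\end{equation}
Therefore
$\EX\lmax(M_{T+1})\le\EX f(M_{T+1})\le\log n+\frac12C^2\sum\eta_t^2$.
Inserting this and \eqref{eq:regret} into \eqref{eq:split} proves
\eqref{eq:bound}.
\end{proof}

The rate statement of \cite{MYF} follows.

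\begin{thm}\label{thm:rate}
Let Assumption~\ref{ass} hold and let $T\ge1$. Run Algorithm~\ref{alg} from
any $X_0\in\mathcal X$ with
$\eta_t=\eta:=\frac1C\sqrt{\log(n)/T}$ for all $t$. Then
\begin{equation}\label{eq:rate}
\EX[G(\overline X_T)]\le3C\sqrt{\frac{\log n}T}.
\end{equation}
\end{thm}
\begin{proof}
If $X_0=I_n/n$, then $\delta=0$ and \eqref{eq:bound} becomes
\[
\EX[G(\overline X_T)]\le\frac{2\log n}{(T+1)\eta}+\eta C^2
\le3C\sqrt{\frac{\log n}T}.
\]
For any other $X_0$, Jensen's inequality and Assumption~\ref{ass} give
$\|F_0\|\le C$. Each of the other $n-1$ eigenvalues of $F_0$ is thus within
$2C$ of the largest, and
\begin{equation}\label{eq:delta}
\delta\le\eta\,\EX\big[\lmax(F_0)-\tfrac1n\tr F_0\big]
\le2\big(1-\tfrac1n\big)\eta C.
\end{equation}
This proves \eqref{eq:rate} up to an additive $2C/(T+1)$, which is removed
in the Appendix.
\end{proof}

\begin{rem}
The proof in \cite{MYF} takes $X_0=I_n/n$ and averages
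$X_0,\dots,X_{T-1}$, one term fewer than the algorithm does. Inequality
\eqref{eq:bound} with $T-1$ in place of $T$ covers that convention too. Its
right side is then exactly $3C\sqrt{\log(n)/T}$.
\end{rem}

\section{Conclusion}\label{sec:conclusion}
The rate of AM-SMD follows from the two-sided Taylor bound
\eqref{eq:smooth}, applied at two base points. Expanding at $Y_t$ bounds the
regret. Expanding at $M_t-\eta_tF_t$ bounds the noise by the second moment
of the oracle itself. This replaces the entropy and duality machinery, and
it delivers the constant announced in \cite{MYF}.

\section{Appendix}
To absorb $\delta$ when $X_0\ne I_n/n$, we repeat \eqref{eq:noise-step} with
a potential that starts slightly lower than $f$. Put $c=\log2-\frac12$, so
$c>0.193$.

\begin{lemma}\label{lm:psi}
There is a $C^1$ function $\psi\ge\lmax$ on $\mathbb S_n$ with
$\psi(0)=\log n-c$ that satisfies \eqref{eq:smooth} in place of $f$.
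\end{lemma}
\begin{proof}
For $A$ with eigenvalues $a_1\ge\dots\ge a_n$, let $u=a_1$,
$v=\log\sum_{j\ge2}e^{a_j}$ and $\Delta=u-v$. Define $\psi=v+h(\Delta)$,
where
\[
h(x)=\begin{cases}
\log(1+e^x)-c,&x\le0,\\
(x+2)^2/8,&0\le x\le2,\\
x,&x\ge2.
\end{cases}
\]
The function $h$ is $C^1$ with $h'\le1$, so $h(x)\ge x$ and $\psi\ge u$.
Where $\Delta\le0$, and in particular at $A=0$, we have $\psi=f-c$.

Near a matrix with $a_1>a_2$, both $u$ and $v=\log(\tr e^A-e^u)$ are
analytic. If $a_1=a_2$, then either $\Delta<0$ or $n=2$. In the latter case
$\Delta^2$ is a polynomial in $A$, and nearby
$\psi=\frac12\tr A+\frac12+\frac18\Delta^2$. Consequently $\psi$ is $C^1$,
and every segment splits into finitely many intervals, inside each of which
$\Delta\le0$, $0<\Delta<2$ or $\Delta\ge2$ holds throughout. It suffices to
prove $0\le\psi''\le\|B\|^2$ inside these intervals, where primes on $u$,
$v$ and $\psi$ denote derivatives in the direction $B$ of the segment.

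The case $\Delta\le0$ was treated in Lemma~\ref{lm:smooth}, so let
$\Delta>0$. Diagonalize $A$, let $j,k$ range over $2,\dots,n$, and put
$r_j=e^{a_j-v}$. Then $\sum_jr_j=1$ and $a_1-a_j=\Delta-\log r_j$. The
perturbation formulas for a simple eigenvalue \cite[Ch.~II]{Kato} are
\[
u'=B_{11},\qquad u''=2\sum\nolimits_j\frac{B_{1j}^2}{a_1-a_j}.
\]
Differentiating $e^v=\tr e^A-e^u$ with the help of \eqref{eq:z2} gives
\[
v'=\sum\nolimits_jr_jB_{jj},\qquad
v''=\widetilde Q-2\sum\nolimits_j\frac{r_jB_{1j}^2}{a_1-a_j},
\]
where $\widetilde Q=Q(r,(B_{jk}))$. Writing $q=h'(\Delta)$, we obtain
\begin{gather*}
\psi''=h''(\Delta)(u'-v')^2+(1-q)\widetilde Q+\sum\nolimits_jw_jB_{1j}^2,\\
w_j=\frac{2q-2(1-q)r_j}{\Delta-\log r_j}.
\end{gather*}
Since $\frac12\le q\le1$ and $0\le h''\le\frac14$, all three terms are
nonnegative. The first is at most $\frac12(u')^2+\frac12(v')^2$. By
\eqref{eq:Q}, the second is at most
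$\frac12\sum_{j,k}r_jB_{jk}^2-\frac12(v')^2$. For the third,
$q\le\frac12+\frac\Delta4$ and $1-r_j=-\ell(1,r_j)\log r_j$ bound the
numerator of $w_j$ by
\[
\tfrac{1+r_j}2\Delta+1-r_j\le\tfrac{1+r_j}2(\Delta-\log r_j).
\]
Hence $w_j\le(1+r_j)/2$. Adding the three estimates,
\[
\psi''\le\tfrac12(B^2)_{11}+\tfrac12\sum\nolimits_jr_j(B^2)_{jj}
\le\|B\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate} for arbitrary $X_0$]
Write $L=\log n$, $\epsilon=\eta C$ and $b=1-1/n$, so that $T\epsilon^2=L$.
The claim is
$\Gamma_T\EX[G(\overline X_T)]\le3(T+1)\epsilon^2=3L+3\epsilon^2$.

The output does not depend on $\Phi_T$, so we may replace $\Phi_T$ by its
conditional mean $F_T$. This preserves Assumption~\ref{ass}(b) and (c), and
it makes $M_{T+1}=M_T$. Lemma~\ref{lm:key} uses only \eqref{eq:smooth}, so
it holds for $\psi$. Apply it for $t<T$ with $A=\frac43(M_t-\eta F_t)$ and
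$B=\frac43\eta\Phi_t$, and sum:
\[
\EX\lmax(M_T)\le\tfrac34\EX\psi\big(\tfrac43M_T\big)
\le\tfrac34\big(L-c+\tfrac89L\big).
\]
By \eqref{eq:regret}, \eqref{eq:delta} and
$2b\epsilon\le\frac52\epsilon^2+\frac25b^2$,
\[
\EX R\le\tfrac32L+\tfrac12\epsilon^2+2b\epsilon
\le\tfrac32L+3\epsilon^2+\tfrac25b^2.
\]
Thus \eqref{eq:split} gives
\[
\Gamma_T\EX[G(\overline X_T)]\le
3L+3\epsilon^2+\big(\tfrac25b^2-\tfrac1{12}L-\tfrac34c\big).
\]
Finally, $b^2=(1-e^{-L})^2$ is concave in $L$ for $L\ge\log2$. Its tangent
at $L=\log9$ yields
\[
b^2\le\tfrac{64}{81}+\tfrac{16}{81}(L-\log9)\le0.36+0.2L.
\]
So $\frac25b^2\le0.144+0.08L\le\frac34c+\frac1{12}L$, and the term in
parentheses is nonpositive.
\end{proof}

\end{document}
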